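\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newmdtheoremenv{theorem}{Theorem}
\newmdtheoremenv{lemma}{Lemma}

\newcommand{\MSE}{\mathbb E\,\mathrm{MSE}}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\jk}{\langle k\rangle}
\newcommand{\eref}[1]{Eq.~(\ref{#1})}

\title{Learning curves of kernel regression on a lattice:\\ a short proof by plane waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a Student kernel learn a Gaussian Teacher from $n$ lattice points with an error of order $n^{-\beta}$, where $\beta=\frac1d\min(\alpha_T-d,2\alpha_S)$? We give a short, self-contained proof of this theorem of Spigler, Geiger and Wyart. Shown a plane wave, the Student returns a weighted average of its aliases. Its error is therefore at most twice the square of the weight it gives to the wrong ones. This bound and dominated convergence yield the exponent together with the exact prefactor, for power-law and Gaussian kernels alike. They also show that the original statement needs a factor $\log n$ when $\alpha_T-d=2\alpha_S$.
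\end{abstract}

\section{Introduction}

The test error of a kernel method often falls as a power $n^{-\beta}$ of the size of the training set. To explain which exponents can occur, Spigler, Geiger and Wyart~\cite{sgw} analyzed a Teacher-Student model. The target is a Gaussian random field with covariance $K_T$. It is observed on a regular lattice in a $d$-dimensional periodic box and interpolated with a second kernel $K_S$. Their main theorem says that if the Fourier transforms of the two kernels decay with exponents $\alpha_T$ and $\alpha_S$, then
\begin{equation}
\beta=\frac1d\min(\alpha_T-d,\,2\alpha_S),\label{eq:beta}
\end{equation}
where a Gaussian kernel counts as $\alpha=\infty$.

Their proof transforms the field and the predictor to Fourier space and folds all frequencies into the Brillouin zone. The error then consists of three terms of mixed sign, built from four periodized spectra. These are expanded in the lattice spacing, the leading orders cancel, and the remainder is estimated in three pieces. The calculation ends with an upper bound, and Gaussian kernels are treated by a formal limit $\alpha\to\infty$.

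Here we show that the expansion and the cancellation are unnecessary if one does not fold. After fixing the model in Section~\ref{sec:model}, in Section~\ref{sec:asymptotics} we write the error as a sum of nonnegative terms, one for each plane wave in the Teacher. Each term is the Teacher's power at that frequency times a simple function of one probability vector, which depends only on the Student. A single bound on that function lets us pass to the limit under the sum. The limit is positive, so no separate lower bound is needed. The proof uses only Parseval's identity and dominated convergence.

Two points in the statement of~\cite{sgw} need care. First, it is printed as $\MSE=n^{-\beta}+o(n^{-\beta})$. The error is linear in $K_T$, so a constant prefactor must be understood; we prove that it exists and compute it. Second, on the threshold $\alpha_T-d=2\alpha_S<\infty$ the statement fails for every prefactor. We prove that the error there is asymptotic to a multiple of $n^{-\beta}\log n$, so the exponent is still that of \eref{eq:beta}.

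\section{Related works}

The closest work is~\cite{sgw}, whose method was extended in~\cite{psw} to Teachers with invariant directions. As~\cite{sgw} explains, similar rates had been obtained by Stein~\cite{stein} for predicting a field at one lattice site from all the others, and the derivation in~\cite{sgw} was offered as a possibly simpler alternative. Rescaling frequencies by the lattice spacing to obtain a limiting integral, as we do, is a standard device of that kriging literature. We claim no priority for the prefactors or the logarithm. For random training points, \eref{eq:beta} is supported by the approximate theories of~\cite{sollich,bcp}, which are not proofs.

Our starting identity, Lemma~\ref{lm:waves}, is also known in substance. Interpolating a single exponential is a classical tool in periodic approximation~\cite{golomb,locher,delvos}. Writing the mean-square error as the power spectrum summed against an \emph{error kernel} is the approach of Blu and Unser~\cite{bu}, carried over to periodic signals in~\cite{jbu}. For misspecified kriging on an infinite grid the identity is Theorem~5 of Zaytsev, Romanenkova and Ermilov~\cite{zre}, who evaluate it for two exponential covariances in one dimension. Related exact formulas appear in~\cite{kah,bbp}. We reprove the identity in a few lines. Our contribution is the short passage from it to the whole theorem.

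The \emph{worst-case} counterpart of the ceiling $2\alpha_S$ is studied under the names of superconvergence and saturation~\cite{ksw}. Sanz-Alonso~\cite{sanz} recently obtained matching worst-case bounds for Mat\'ern interpolation at quasi-uniform points of the torus, using sampling and frame inequalities. Those results allow more general training sets, but they concern orders of magnitude over Sobolev balls, whereas we need the asymptotics of an average.

\section{Kernel Teacher-Student regression on a lattice}\label{sec:model}

We use the model of~\cite{sgw}, with lengths rescaled so that the periodic box is $\mathcal V=[0,1]^d$. The training set is the lattice $X=\{0,\frac1m,\dots,\frac{m-1}m\}^d$, which has $n=m^d$ points. For $k\in\Zd$ let $e_k(x)=e^{2\pi i k\cdot x}$.

\paragraph{Kernels.} The Teacher and the Student are real, even, periodic kernels
\[
K_T=\sum_{k\in\Zd}t_ke_k,\qquad K_S=\sum_{k\in\Zd}s_ke_k .
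\]
As in~\cite{sgw}, they are positive definite in the sense that $t_k,s_k>0$, and finite at the origin, so that both sequences are summable. The Student is of one of two types:
\begin{itemize}
\item \emph{power law}: $s_k\sim c_S|k|^{-\alpha_S}$ as $|k|\to\infty$, where $c_S>0$ and summability forces $\alpha_S>d$;
\item \emph{Gaussian}: $s_k=c_Se^{-\tau|k|^2}$ with $\tau>0$, in which case we set $\alpha_S=\infty$.
\end{itemize}
The Teacher is likewise of either type, with its own constants and exponent $\alpha_T$. Throughout, $\sim$ means that the ratio tends to $1$, and $\lesssim$ hides a constant independent of $m$ and of the frequency. We put $\jk=|k|+\sqrt d$. A power-law Student then satisfies $\jk^{-\alpha_S}\lesssim s_k\lesssim\jk^{-\alpha_S}$ for all $k$, and similarly for the Teacher.

\paragraph{Regression.} Given the values of a function $f$ on $X$, the Student returns the unique linear combination $If$ of the translates $K_S(\cdot-y)$, $y\in X$, that agrees with $f$ on $X$. The target $Z$ is a centered Gaussian field with covariance $K_T(x-y)$, and the test error is
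\[
\MSE=\int_{\mathcal V}\mathbb E\,[Z(x)-IZ(x)]^2\,\mathrm dx .
\]

\section{Asymptotics of the learning curve from plane waves}\label{sec:asymptotics}

The following is the main theorem of~\cite{sgw}, with the prefactor restored and the threshold corrected. It is proved in Appendix~\ref{app:theorem}.

\begin{theorem}\label{th:main}
Let $\beta=\frac1d\min(\alpha_T-d,2\alpha_S)$ and let $n=m^d\to\infty$. If $\beta<\infty$, there is a constant $0<C<\infty$ such that
\[
\MSE\sim
\begin{cases}
C\,n^{-\beta}&\text{if }\alpha_T-d\neq2\alpha_S,\\
C\,n^{-\beta}\log n&\text{if }\alpha_T-d=2\alpha_S.
\end{cases}
\]
If $\beta=\infty$, that is, if both kernels are Gaussian, then $\MSE$ decays faster than every power of $n$.
\end{theorem}

The value of $C$ is given in Eqs.~(\ref{eq:CS}), (\ref{eq:CT}) and~(\ref{eq:Clog}). The threshold does occur for common kernels. In $d=1$, a Laplace Student ($\alpha_S=2$) learning a Mat\'ern Teacher with $\nu=2$ ($\alpha_T=5$) has an error of order $n^{-4}\log n$.

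The proof rests on two lemmas. The first reduces the problem to the error made on one plane wave. The waves $e_{k+ml}$, $l\in\Zd$, all coincide with $e_k$ on $X$; they are its \emph{aliases}. For a summable nonnegative sequence $p=(p_l)$, put
\[
Q(p)=\Big(\sum_{l\ne0}p_l\Big)^2+\sum_{l\neq0}p_l^2 .
\]
This function is homogeneous of degree two and continuous in the $\ell^1$ norm.

\begin{lemma}\label{lm:waves}
For given $m$ and $k$, let $p$ be the probability vector $p_l=s_{k+ml}\big/\sum_{j\in\Zd}s_{k+mj}$, and let $\eps_m(k)=Q(p)$. Then
\begin{equation}
Ie_k=\sum_{l\in\Zd}p_l\,e_{k+ml}\qquad\text{and}\qquad \MSE=\sum_{k\in\Zd}t_k\,\eps_m(k).\label{eq:sum}
\end{equation}
(Proof in Appendix~\ref{app:lemmas}.)
\end{lemma}

The second lemma supplies what dominated convergence requires: a bound and pointwise limits. To state the limits, define for a power-law Student
\[
A=c_S^2\,Q\big((|l|^{-\alpha_S})_{l\ne0}\big),\qquad
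G(u)=Q\bigg(\Big(\frac{|u+l|^{-\alpha_S}}{\sum_j|u+j|^{-\alpha_S}}\Big)_{l}\bigg)\quad(u\in\Rd\setminus\Zd).
\]
Both are finite and positive. For a Gaussian Student, let $G(u)=2$ if $\|u\|_\infty>\frac12$ and $G(u)=0$ otherwise.

\begin{lemma}\label{lm:error}
\textup{(a)} For each finite $b$ with $0<b\le\alpha_S$, we have $\eps_m(k)\lesssim\min(1,\jk/m)^{2b}$.

\noindent\textup{(b)} For almost every $u\in\Rd$: if $m\to\infty$ and $k/m\to u$, then $\eps_m(k)\to G(u)$.

\noindent\textup{(c)} For a power-law Student: if $m\to\infty$ and $k/m\to0$, then $m^{2\alpha_S}s_k^2\,\eps_m(k)\to A$.

\noindent(Proof in Appendix~\ref{app:lemmas}.)
\end{lemma}

\paragraph{Interpretation of Theorem~\ref{th:main}:} The data cannot tell a wave from its aliases, so the Student shares the observed amplitude among them in proportion to its own spectrum. A fraction $1-p_0$ goes to wrong frequencies, and
\begin{equation}
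(1-p_0)^2\le\eps_m(k)\le2(1-p_0)^2,\label{eq:sandwich}
\end{equation}
because a sum of squares of nonnegative numbers is at most the square of their sum. For $|k|$ beyond $m$ this fraction is of order one, so the Teacher's power there, of order $m^{d-\alpha_T}$, is lost. For fixed $k$ the fraction is of order $m^{-\alpha_S}$, which costs $m^{-2\alpha_S}$. These are the two entries of the minimum in \eref{eq:beta}. On the threshold, every octave of frequencies between $1$ and $m$ costs about the same, which produces the logarithm.

\section{Conclusion}

On a lattice, the learning curve is governed by the weight that the Student gives to the wrong aliases of each frequency. Bounding that weight gives the exponent, and taking its limit gives the prefactor. Only the covariance of the target is used, so the theorem also holds for non-Gaussian fields. The lattice, by contrast, is essential to Lemma~\ref{lm:waves}, and the argument does not address the conjecture of~\cite{sgw} for random training points.

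\begin{thebibliography}{99}
\bibitem{sgw} S.~Spigler, M.~Geiger and M.~Wyart. Asymptotic learning curves of kernel methods: empirical data v.s.\ Teacher-Student paradigm. arXiv:1905.10843, 2019.
\bibitem{psw} J.~Paccolat, S.~Spigler and M.~Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754, 2020.
\bibitem{stein} M.~L.~Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
\bibitem{sollich} P.~Sollich. Gaussian process regression with mismatched models. arXiv:cond-mat/0106475, 2001.
\bibitem{bcp} B.~Bordelon, A.~Canatar and C.~Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 1024--1034, 2020.
\bibitem{golomb} M.~Golomb. Approximation by periodic spline interpolants on uniform meshes. \emph{J.\ Approx.\ Theory} 1:26--65, 1968.
\bibitem{locher} F.~Locher. Interpolation on uniform meshes by the translates of one function and related attenuation factors. \emph{Math.\ Comp.} 37:403--416, 1981.
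\bibitem{delvos} F.-J.~Delvos. Mean square approximation by optimal periodic interpolation. \emph{Appl.\ Math.} 40:267--283, 1995.
\bibitem{bu} T.~Blu and M.~Unser. Quantitative Fourier analysis of approximation techniques: Part I, Interpolators and projectors. \emph{IEEE Trans.\ Signal Process.} 47:2783--2795, 1999.
\bibitem{jbu} M.~Jacob, T.~Blu and M.~Unser. Sampling of periodic signals: a quantitative error analysis. \emph{IEEE Trans.\ Signal Process.} 50:1153--1159, 2002.
\bibitem{zre} A.~Zaytsev, E.~Romanenkova and D.~Ermilov. Interpolation error of misspecified Gaussian process regression. arXiv:1803.09479, 2018.
\bibitem{kah} H.~R.~K\"unsch, E.~Agrell and F.~A.~Hamprecht. Optimal lattices for sampling. \emph{IEEE Trans.\ Inform.\ Theory} 51:634--647, 2005.
\bibitem{bbp} D.~Beaglehole, M.~Belkin and P.~Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. arXiv:2205.13525, 2022.
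\bibitem{ksw} T.~Karvonen, G.~Santin and T.~Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
\bibitem{sanz} D.~Sanz-Alonso. Non-asymptotic analysis of Mat\'ern regression: the roles of target and kernel lengthscales. arXiv:2608.22553, 2026.
\end{thebibliography}

\appendix

\section{Proof of theorem}\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We apply Lemma~\ref{lm:error} to the sum in \eref{eq:sum}, recalling that $n^\beta=m^{\min(\alpha_T-d,\,2\alpha_S)}$.

\medskip\noindent\textbf{Student-limited case, $2\alpha_S<\alpha_T-d$.} By (a), $m^{2\alpha_S}t_k\eps_m(k)\lesssim t_k\jk^{2\alpha_S}$, which is summable. By (c) and dominated convergence,
\begin{equation}
m^{2\alpha_S}\,\MSE\to C=A\sum_{k}\frac{t_k}{s_k^2}\in(0,\infty).\label{eq:CS}
\end{equation}

\medskip\noindent\textbf{Two Gaussian kernels.} In the same way, $m^{2b}\,\MSE\lesssim\sum_kt_k\jk^{2b}<\infty$ for every $b>0$.

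\medskip\noindent\textbf{Teacher-limited case, $\alpha_T-d<2\alpha_S$.} With $k=\lfloor mu\rfloor$ taken coordinatewise, \eref{eq:sum} reads
\[
m^{\alpha_T-d}\,\MSE=\int_{\Rd}m^{\alpha_T}t_k\,\eps_m(k)\,\mathrm du .
\]
Take $b=\min(\alpha_S,\alpha_T/2)$, so that $-d<2b-\alpha_T\le0$. Since $r=\jk/m\ge|u|$, part (a) gives
\[
m^{\alpha_T}t_k\,\eps_m(k)\lesssim\min\big(r^{-\alpha_T},r^{2b-\alpha_T}\big)\le\min\big(|u|^{-\alpha_T},|u|^{2b-\alpha_T}\big),
\]
which is integrable on $\Rd$. By (b) and dominated convergence,
\begin{equation}
m^{\alpha_T-d}\,\MSE\to C=c_T\int_{\Rd}|u|^{-\alpha_T}G(u)\,\mathrm du\in(0,\infty).\label{eq:CT}
\end{equation}

\medskip\noindent\textbf{Threshold, $\alpha_T-d=2\alpha_S<\infty$.} Let $R=m/\log m$. By (a), the terms with $|k|>R$ contribute to $m^{2\alpha_S}\,\MSE$ at most a constant times
\[
\sum_{R<|k|\le m}|k|^{-d}+m^{2\alpha_S}\sum_{|k|>m}|k|^{-\alpha_T}=O(\log\log m).
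\]
The limit (c) holds along every sequence with $|k|\le R$, hence uniformly on that range. As $t_k/s_k^2\sim c_Tc_S^{-2}|k|^{-d}$, the terms with $|k|\le R$ contribute
\begin{equation}
(A+o(1))\sum_{|k|\le R}\frac{t_k}{s_k^2}\sim C\log n,\qquad C=\frac{A\,c_T\,\omega_d}{d\,c_S^2},\label{eq:Clog}
\end{equation}
where $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ is the area of the unit sphere in $\Rd$.
\end{proof}

\section{Proofs of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:waves}]
The average of $e_j$ over $X$ is $1$ if $j\in m\Zd$ and $0$ otherwise. Hence
\[
\frac1n\sum_{y\in X}e_k(y)\,K_S(x-y)=\sum_{l}s_{k+ml}\,e_{k+ml}(x).
\]
On $X$ the right side equals $e_k$ times the positive number $\sum_ls_{k+ml}$. The waves $e_k$ span all functions on $X$, so the Gram matrix is invertible and $I$ is well defined. Dividing by that number gives $Ie_k=\sum_lp_le_{k+ml}$. By Parseval's identity,
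\[
\int_{\mathcal V}|e_k-Ie_k|^2=(1-p_0)^2+\sum_{l\ne0}p_l^2=\eps_m(k).
\]
For fixed $x$, the residual $f(x)-If(x)$ is a finite sum $\sum_ia_if(y_i)$ whose points and real coefficients do not depend on $f$. Therefore
\[
\mathbb E\,[Z(x)-IZ(x)]^2=\sum_{i,j}a_ia_jK_T(y_i-y_j)=\sum_kt_k\Big|\sum_ia_ie_k(y_i)\Big|^2=\sum_kt_k\,|e_k(x)-Ie_k(x)|^2 .
\]
Integrating this nonnegative series over $x$ gives \eref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:error}]
\textbf{The bound.} By \eref{eq:sandwich} it suffices to show that $1-p_0\lesssim\min(1,\jk/m)^b$. Since $1-p_0\le1$, we may assume $|k|\le m/4$. Then $|k+ml|\ge\frac34m|l|$ for $l\neq0$, so
\[
1-p_0\le\sum_{l\ne0}\frac{s_{k+ml}}{s_k}\lesssim
\begin{cases}
(\jk/m)^{\alpha_S}\sum_{l\ne0}|l|^{-\alpha_S}\lesssim(\jk/m)^{\alpha_S}&\text{(power law)},\\[3pt]
\sum_{l\neq0}e^{-\tau m^2|l|^2/2}\lesssim m^{-b}&\text{(Gaussian)}.
\end{cases}
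\]
Together with $1-p_0\le1$, either line gives (a).

\medskip\noindent\textbf{Limits for a power-law Student.} Let $k/m\to u$. For each $l\ne-u$,
\begin{equation}
m^{\alpha_S}s_{k+ml}\to c_S|u+l|^{-\alpha_S}.\label{eq:limit}
\end{equation}
Outside a fixed finite set of $l$ we have $|k+ml|\ge m|l|/2$, so the left side is $\lesssim|l|^{-\alpha_S}$. The convergence therefore holds in $\ell^1(\Zd\setminus\{-u\})$. If $u\notin\Zd$, normalizing both sides and applying $Q$ gives (b). If $u=0$, then $p_0\to1$ by the bound above. Since $s_kp_l=p_0\,s_{k+ml}$, applying $Q$ to \eref{eq:limit} gives (c).

\medskip\noindent\textbf{Limit for a Gaussian Student.} For almost every $u$ there is $l^*\in\Zd$ with $\|u+l^*\|_\infty<\frac12$. If $k/m\to u$, then $k^*=k+ml^*$ satisfies $2\|k^*\|_\infty\le(1-\eta)m$ for some $\eta>0$ and all large $m$. For $j\in\Zd$ we have $\|j\|_1\le|j|^2$, and so $|k^*+mj|^2-|k^*|^2\ge\eta m^2|j|^2$. Hence
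\[
1-p_{l^*}\le\sum_{j\ne0}e^{-\tau\eta m^2|j|^2}\to0 .
\]
Thus $p$ tends in $\ell^1$ to the unit mass at $l^*$, where $Q$ equals $0$ if $l^*=0$ and $2$ otherwise. This is (b).
\end{proof}

\end{document}
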